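# Maximum entropy out of equilibrium: from dissipation to pairwise models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy models come from equilibrium physics, yet they are routinely fitted to driven networks of neurons and synapses. We determine when small dissipation justifies this. The networks have finite-state units, bounded degree, and local jump rates bounded above and away from zero. Detailed balance, stationarity, homogeneity and weak coupling are not assumed.

Small entropy production per unit guarantees a small error per unit if and only if the wiring is hyperfinite, meaning that it falls into bounded pieces after a small fraction of the units is removed. In that case it suffices to fit the marginals of cliques, which are pairs when there are no triangles. Otherwise no fixed order of correlations suffices.

We also find the worst error per unit at entropy production $\varepsilon$ per unit. It is of order $\varepsilon$ on chains, lies between two powers of $\varepsilon$ on trees, and is of order $(\ln 1/\varepsilon)^{-1/(d-1)}$ on lattices of dimension $d\ge2$. Every minor-closed class of wirings obeys one of four laws. The upper bounds hold for all parameters. The lower bounds use non-stationary states, with a suitable number of states per unit and a suitable range of rates.

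> *"One of the principal objects of theoretical research in any department of knowledge is to find the point of view from which the subject appears in its greatest simplicity."*
> — J. Willard Gibbs (1881)

## 1. Introduction: an equilibrium principle in a driven brain

The distribution of largest entropy that reproduces measured pair correlations often describes a neural population well [3, 4]. Proposed explanations include low firing rates [5] and dense, strong interactions [6]. These concern particular kinds of distribution. They do not derive the principle from the dynamics of the network.

Karbowski raises this difficulty at the end of his perspective on information thermodynamics in neuroscience [1]. He doubts that a principle with no reference to time can be justified for driven, non-stationary neurons and synapses. The same question bears on Section 7 of that paper. There, following [2], information gain and energy cost in a chain of synapses are computed in the pair approximation, without an error bound. On a chain, that approximation is exactly a maximum entropy model (compare [7]).

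We show that the entropy production rate controls the error of the principle, provided that the wiring satisfies one geometric condition. For bounded-degree networks with bounded local rates, the condition is necessary and sufficient. Dendritic trees, planar networks and lattices satisfy it. Expander graphs do not.

The closest earlier results are the following.

- For translation-invariant lattice systems, vanishing dissipation is known to lead to Gibbs states and detailed balance [8, 9]. Translation-invariant Gibbs states satisfy a variational principle [10]. These statements are qualitative and concern exactly zero dissipation.
- Gopalakrishnan [11] relates dissipation to conditional mutual information in steady states. For jump processes, his quantitative statement assumes uniform relaxation of blocks with frozen boundaries. We need neither stationarity nor a relaxation assumption.
- Nearly stationary states of *reversible* dynamics are known to look locally like Gibbs states [12].
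- Nonamenable graphs support Gibbs states with no lattice counterpart [13], and sparse random parity constraints give glassy dynamics [14]. Our necessity proof builds such a glass on every non-hyperfinite family.

Section 2 introduces the model and states the results. Section 3 extracts a Boltzmann distribution from arbitrary rates, and Section 4 turns it into upper bounds. Sections 5 and 6 construct the states that give the lower bounds. Two technical proofs are placed in the Appendices.

## 2. Driven networks and their maximum entropy models.

### *Dynamics and entropy production.*

The units occupy the $N$ vertices of a graph $\Gamma$ of degree at most $\Delta$. Each has $K\ge2$ states. Write $y\sim_i x$ if the configurations $x,y$ differ exactly at unit $i$. The distribution evolves by

$$\dot P(x)=\sum_i\sum_{y\sim_i x}\big[J(y,x)-J(x,y)\big],\qquad J(x,y)=P(x)\,w(x\to y). \tag{1}$$

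We make two assumptions throughout. A jump rate of unit $i$ depends on the configuration only through the old and new states of $i$ and the states of its neighbors. All rates lie in $[a,1]$, where $0<a\le1/2$. They may differ between units and vary in time. For a chain, this is the synaptic model in Eq. (75) of [1], with bounded rates.

The entropy production rate is

$$\sigma(P)=\sum_i\sigma_i,\qquad \sigma_i=\frac12\sum_x\sum_{y\sim_i x}\big[J(x,y)-J(y,x)\big]\ln\frac{J(x,y)}{J(y,x)}. \tag{2}$$

It is convex in $P$. Our inequalities involve only the distribution and the rates at one instant, so they hold at every moment of every protocol.

### *The error of the principle.*

Let $S$ denote Shannon entropy. The information missed by the maximum entropy model of order $k$ is [15]

$$G_k(P)=\max_Q S(Q)-S(P), \tag{3}$$

where $Q$ has the same marginal as $P$ on every set of at most $k$ units. It is nonincreasing in $k$.

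Define $G(P)$ in the same way, fixing only the marginals on cliques of $\Gamma$, that is, on sets of mutually adjacent units. Then $G_k\le G$ for $k\ge\Delta+1$. If $\Gamma$ has no triangles, the cliques are single units and connected pairs, and $G_2\le G$. On a chain,

$$G(P)=D_{KL}(P\|P^{\rm pair}),\qquad P^{\rm pair}(x)=\frac{P(x_1,x_2)\cdots P(x_{N-1},x_N)}{P(x_2)\cdots P(x_{N-1})}. \tag{4}$$

Fix $K$, $a$ and a family $\mathcal G$ of graphs. The worst error per unit at a given dissipation per unit is

$$\Phi(\varepsilon)=\sup\{G(P)/N:\ \sigma(P)\le\varepsilon N\}. \tag{5}$$

The supremum runs over all graphs in $\mathcal G$, all allowed rates and all distributions. Define $\Phi_k$ from $G_k$ in the same way.

### *The results.*

A family is *hyperfinite* [16] if for every $\eta>0$ there is an $n$ such that each member has a set of at most $\eta N$ vertices whose removal leaves components with at most $n$ vertices.

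**Theorem 1.** *Let $\mathcal G$ be a family of graphs of degree at most $\Delta$.*

*(a) If $\mathcal G$ is hyperfinite, then $\Phi(\varepsilon)\to0$ as $\varepsilon\to0$, for every $K$ and $a$.*

*(b) Otherwise there are $K$, $a$ and $c>0$ such that $\Phi_k(\varepsilon)\ge c$ for every order $k$ and every $\varepsilon>0$.*

In the next two theorems, $k\ge\Delta+1$ is fixed and $\varepsilon$ is sufficiently small. The upper bounds hold for every $K$ and $a$. The lower bounds hold for a suitable $K$ and all sufficiently small $a$, both chosen independently of $k$. Constants $c,C>0$ may depend on $K,a,\Delta,k$ and the family, but never on $N$, $P$ or the rates.

A class of graphs is *minor-closed* if it is preserved by deleting vertices and edges and by contracting edges.

**Theorem 2.** *Let $\mathcal M$ be a minor-closed class containing arbitrarily large graphs. Let $\mathcal G$ consist of its members of degree at most $\Delta$, where $\Delta\ge4$. Exactly one of the following cases occurs.*

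*(a) $\mathcal M$ omits some forest. Then $c\,\varepsilon\le\Phi_k\le\Phi\le C\varepsilon$.*

*(b) $\mathcal M$ contains all forests but omits some planar graph. Then*
$$c\,\varepsilon^{9/\ln(1/a)}\le\Phi_k\le\Phi\le C\varepsilon^{c_0/\ln(1/a)},$$
*with $c_0>0$ independent of $a$.*

*(c) $\mathcal M$ contains all planar graphs but omits some graph. Then*
$$c/\ln(1/\varepsilon)\le\Phi_k\le\Phi\le C/\ln(1/\varepsilon).$$

*(d) $\mathcal M$ contains all graphs. Then $c\le\Phi_k\le\Phi\le\ln K$.*

*The lower bounds in (a) and (b) hold with $K=2$.*

**Theorem 3.** *For the cubic boxes of $\mathbb Z^d$, $d\ge2$,*

$$c\,(\ln1/\varepsilon)^{-1/(d-1)}\le\Phi_k(\varepsilon)\le\Phi(\varepsilon)\le C\,(\ln1/\varepsilon)^{-1/(d-1)}.$$

In particular, Eq. (13) below shows that the pair approximation of [1] satisfies $D_{KL}(P\|P^{\rm pair})\le C\sigma(P)$ at all times, with $C$ independent of the number of synapses.

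## 3. Small dissipation forces a local Boltzmann law.

The rates need not derive from an energy. We construct one from them and bound the mismatch by $\sigma$. This is a quantitative form of Kolmogorov's cycle criterion combined with the Hammersley–Clifford expansion.

**Lemma 1.** *The rates determine an energy $U=\sum_A U_A(x_A)$, summed over cliques, with $|U_A|\le2^\Delta\ln(1/a)$ and the following property. Put $\mu\propto e^{-U}$. For every $P$, the function $f=\sqrt{P/\mu}$ satisfies*

$$\sum_i\mathcal E_i\le C\sigma(P),\qquad \mathcal E_i=\sum_x\sum_{y\sim_i x}\mu(x)\,[f(x)-f(y)]^2. \tag{6}$$

*Proof.* We use the elementary inequality

$$(u-v)\ln(u/v)\ge4(\sqrt u-\sqrt v)^2. \tag{7}$$

*Step 1: local cycles.* Let $\varphi(x,y)=\ln[w(x\to y)/w(y\to x)]$. Consider cycles of three jumps of unit $i$, and cycles of four jumps in which $i$ and one neighbor move alternately. Let $\delta_i$ be the largest absolute sum of $\varphi$ around such a cycle. These sums depend only on the states in the ball $B$ of radius 2 around $i$.

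Freeze the units outside $B$. Let $p$ be the conditional distribution in $B$ and $s$ its entropy production. The average of $s$ over the frozen states is $\sum_{j\in B}\sigma_j$. Choose frozen states for which $s$ is at most this average. By (7), every jump in $B$ satisfies

$$\Big|\sqrt{p(x)w(x\to y)}-\sqrt{p(y)w(y\to x)}\Big|\le\sqrt s/2 .$$

In particular, $\sqrt{p(y)}\ge\sqrt{a\,p(x)}-\sqrt s/2$. Some state has $p\ge K^{-|B|}$, and every other state is at most $|B|$ jumps away. So if $s$ is below a small constant, then $p\ge c$ everywhere, and

$$|\varphi(x,y)+\ln p(x)-\ln p(y)|\le C\sqrt s .$$

Summing around a cycle gives $\delta_i^2\le Cs$. For larger $s$, the same bound follows from $\delta_i\le4\ln(1/a)$. Hence

$$\sum_i\delta_i^2\le C\sigma(P). \tag{8}$$

*Step 2: the energy.* Let $x^i$ be $x$ with unit $i$ reset to state 1. Put $\nabla_iF(x)=F(x)-F(x^i)$ and $u_i(x)=\varphi(x,x^i)$, with $u_i(x)=0$ if $x_i=1$. The two kinds of cycle give

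$$\varphi(x,y)=u_i(x)-u_i(y)+O(\delta_i)\quad(y\sim_ix),\qquad \nabla_ju_i=\nabla_iu_j+O(\delta_i)\quad(j\text{ adjacent to }i). \tag{9}$$

For $i\in A$, let $u_{i,A}(x)$ be $\big(\prod_{j\in A\setminus i}\nabla_j\big)u_i$, evaluated at the configuration equal to $x$ on $A$ and to 1 elsewhere. By inclusion–exclusion, $u_i=\sum_Au_{i,A}$, where $A$ consists of $i$ and some of its neighbors. By (9), $u_{i,A}=u_{j,A}+O(\delta_i)$ for all $j\in A$.

If $A$ is not a clique, choose $j\in A$ with a non-neighbor in $A$. Then $u_{j,A}=0$ by locality. If $A$ is a clique, define $U_A=u_{j,A}$, where $j$ is its first element in a fixed ordering.

Each $U_A$ vanishes when a unit of $A$ is in state 1. Thus $\nabla_iU=\sum_{A\ni i}U_A=u_i+O(\delta_i)$. With (9), this gives

$$\mu(x)w(x\to y)=e^{\zeta}\mu(y)w(y\to x),\qquad|\zeta|\le C\delta_i\quad(y\sim_ix).$$

*Step 3: the Dirichlet form.* We now have

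$$\sqrt{\mu(x)w(x\to y)}\,[f(x)-f(y)]=\sqrt{J(x,y)}-e^{\zeta/2}\sqrt{J(y,x)} .$$

The square of the right side is at most $2(\sqrt{J(x,y)}-\sqrt{J(y,x)})^2+C\delta_i^2P(y)$. Sum over all jumps and use $w\ge a$, (7) and (8). ∎

If $Q$ and $P$ have the same clique marginals, they have the same mean energy. Therefore $S(Q)-S(P)=D_{KL}(P\|\mu)-D_{KL}(Q\|\mu)$, and

$$G(P)\le D_{KL}(P\|\mu). \tag{10}$$

For kinetic Ising neurons, with arbitrary asymmetric weights, $u_i$ is additive in the neighbors. Then $U_A=0$ for $|A|\ge3$. In that case all our upper bounds hold for the pairwise model even when the graph has triangles.

## 4. From the local law to the global entropy.

### *Cutting the network into pieces.*

The *cutwidth* $\chi$ of a graph is the least number such that, in some ordering of the vertices, at most $\chi$ edges cross each gap. For a set $A$ of units put

$$F(A)=D_{KL}(P\|\mu)-D_{KL}(P_{A^c}\|\mu_{A^c}).$$

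This is the mean divergence between the conditional laws of $x_A$ given the other units.

**Lemma 2.** *With $B$ running over the connected components of $A$, and $C_0$ depending only on $\Delta$,*

$$F(A)\le C\sum_B|B|^2a^{-C_0\chi(B)}\sum_{i\in B}\mathcal E_i. \tag{11}$$

*Proof.* Given the units outside $A$, the measure $\mu$ is a product over components. Tensorization of entropy gives $F(A)\le\sum_BF(B)$.

Let $\nu$ be $\mu$ conditioned on the units outside $B$. Then $F(B)$ is the $\mu$-average of $\mathrm{Ent}_\nu f^2=\nu\big(f^2\ln(f^2/\nu f^2)\big)$. On any finite space [17],

$$\mathrm{Ent}_\nu f^2\le\big(2+\ln(1/\min\nu)\big)\mathrm{Var}_\nu f .$$

Here the prefactor is at most $C|B|$.

For the variance we use the canonical paths of [18]. Order $B$ optimally. Given $x,y$, let $z_t$ equal $y$ on the first $t$ units and $x$ on the rest, and let $\bar z_t$ be the opposite mixture. By Cauchy–Schwarz,

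$$\mathrm{Var}_\nu f\le|B|\sum_t\sum_{x,y}\nu(x)\nu(y)[f(z_t)-f(z_{t+1})]^2 .$$

Only cliques containing a cut edge distinguish the energy of the pair $(x,y)$ from that of $(z_t,\bar z_t)$. Hence $\nu(x)\nu(y)\le a^{-C_0\chi(B)}\nu(z_t)\nu(\bar z_t)$. The map $(x,y)\mapsto(z_t,\bar z_t)$ is a bijection. Summing over $\bar z_t$ and averaging over the outside gives (11). ∎

Suppose that removing a set $Z$ leaves components of size at most $n$ and cutwidth at most $\chi$. Every single-unit conditional probability of $\mu$ is at least $c$, so $D_{KL}(P_Z\|\mu_Z)\le C|Z|$. Equations (6), (10) and (11) yield

$$G(P)\le C|Z|+Cn^2a^{-C_0\chi}\,\sigma(P). \tag{12}$$

For a hyperfinite family, take $|Z|\le\eta N$ and $\chi\le\Delta n$. Letting first $\varepsilon$ and then $\eta$ tend to zero proves **Theorem 1(a)**.

For a box of $\mathbb Z^d$, remove the sites with a coordinate divisible by $\ell$. Then $|Z|\le dN/\ell$, $n\le\ell^d$ and $\chi\le d\ell^{d-1}$. Choosing $\ell^{d-1}$ to be a small multiple of $\ln(1/\varepsilon)$ proves the **upper bound in Theorem 3**.

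In a minor-closed class that omits some graph, every $n$-vertex member splits into components of size at most $2n/3$ after removal of $O(n^{\xi})$ vertices, with $\xi=1/2$ [19]. If a planar graph is omitted, the treewidth is bounded and $\xi=0$ [20].

Recursive splitting gives pieces of size at most $n$ with $|Z|=O(Nn^{\xi-1})$ [21]. Recursive ordering gives $\chi(n)\le\chi(2n/3)+O(n^\xi)$, so $\chi=O(\sqrt n)$ or $\chi=O(\ln n)$, respectively. In the first case, take $\sqrt n$ to be a small multiple of $\ln(1/\varepsilon)$. In the second, (12) becomes

$$G/N\le C/n+C\varepsilon\, n^{C_1\ln(1/a)},$$

with $C_1$ independent of $a$, and we balance the two terms. This proves the **upper bounds in Theorem 2(b) and (c)**. The upper bound in (d) is trivial.

### *The linear law for thin networks.*

A minor-closed class omitting a forest has bounded pathwidth [20], and cutwidth is at most $\Delta$ times pathwidth. The **upper bound in Theorem 2(a)** therefore follows from the next lemma.

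**Lemma 3.** *If $\Gamma$ has cutwidth at most $\chi$, then*

$$G(P)\le D_{KL}(P\|\mu)\le C\sigma(P), \tag{13}$$

*where $C$ may also depend on $\chi$.*

*Proof.* We follow the random-conditioning strategy of Chen, Liu and Vigoda [22].

Any two single-unit conditional laws of $\mu$ at the same unit differ by at most some constant $p<1$ in total variation. Let $T_{ij}$ be the probability that $i$ and $j$ are connected in bond percolation with parameter $p$. Appendix A shows that the row sums of this symmetric matrix are at most a constant $\Lambda$.

We use disagreement percolation [23] in the following form. Under any conditioning, changing one conditioned unit $i$ changes the law of a free unit $j$, in total variation, by at most the probability of a connection from $i$ to $j$ in site percolation with parameter $p$ (with $i$ declared open). That probability is at most $T_{ij}$.

Condition on the units outside $A$, obtaining $\nu$ from $\mu$ and $\rho$ from $P$. Let $t_j$ be the total variation distance between $\rho_j$ and $\nu_j$. Choose $h_j(x_j)$ with oscillation $c_j=4t_j/\Lambda^2$ and $\rho h_j-\nu h_j=c_jt_j$. Put $h=\sum_{j\in A}h_j$.

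Reveal the units one at a time under $\nu$. The martingale increment of $h$ at unit $i$ has range at most $\sum_jT_{ij}c_j$. Hoeffding's lemma and the variational formula for divergence give

$$D_{KL}(\rho\|\nu)\ge\sum_jc_jt_j-\frac{\Lambda^2}{8}\sum_jc_j^2=\frac2{\Lambda^2}\sum_jt_j^2 .$$

Also $D_{KL}(\rho_j\|\nu_j)\le Ct_j^2$, because $\nu_j\ge c$. Averaging over the conditioning, we obtain

$$\sum_{j\in A}[F(A)-F(A\setminus j)]\le CF(A).$$

Now let $A$ contain each unit independently with probability $\theta$, and put $\psi(\theta)=\mathbb E F(A)$. The last inequality says that $\theta\psi'\le C\psi$. Thus $D_{KL}(P\|\mu)=\psi(1)\le\theta^{-C}\psi(\theta)$.

A unit lies in at most $(e\Delta)^s$ connected sets of size $s$. For $\theta=1/(2e\Delta)$, its component in $A$ therefore has size $s$ with probability at most $2^{-s}$. By (11) and (6), $\psi(\theta)\le C\sum_i\mathcal E_i\le C\sigma(P)$. ∎

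### *Slow stimuli.*

The right sides of (12) and (13) are affine in $\sigma$. Hence all the upper bounds also hold for the time average of $G/N$, with $\varepsilon$ the time average of $\sigma/N$.

For example, suppose the rates obey detailed balance at each instant, for an energy $E_t$ with $|\partial_tE_t|\le N/\tau$. Then

$$\sigma=\frac{d}{dt}\big(S-\langle E_t\rangle\big)+\langle\partial_tE_t\rangle ,$$

and the range of $E_t$ is at most $N\ln(1/a)$. Over a time $T$, from any initial state, we may therefore take $\varepsilon=\ln(K/a)/T+2/\tau$.

On hyperfinite wiring, such slow driving thus justifies maximum entropy at most times, uniformly in $N$. The network need not have time to reach equilibrium.

## 5. Correlations that no fixed order can see.

All our examples use Metropolis rates $w(x\to y)=\min\{1,\mu(y)/\mu(x)\}$ for a Boltzmann distribution $\mu$ with pair interactions. If $P=h\mu$ with $h>0$, then (2) becomes

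$$\sigma(P)=\sum_{x\to y}J(x,y)\ln\frac{h(x)}{h(y)}\le\sum_{x\to y}P(x)\left|\ln\frac{h(x)}{h(y)}\right|. \tag{14}$$

If $P$ and $\mu$ have the same marginals of order $k\ge2$, the argument for (10) gives $G_k(P)=D_{KL}(P\|\mu)$.

### *Independent units and trees.*

Take $k+1$ noninteracting spins $\pm1$, with $\mu$ uniform and $h=1+\eta\prod_ix_i$, where $0<\eta\le1/2$. Then $G_k\ge\eta^2/2$, while

$$\sigma=(k+1)\,\eta\ln\frac{1+\eta}{1-\eta}\le3(k+1)\eta^2.$$

This proves the **lower bound in Theorem 2(a)**.

For (b) we use the recursive majority of [18]. On a ternary tree of depth $n$, let the root spin be uniform and let each child differ from its parent with probability $q=a^{1/4}$. Assume $a\le12^{-8}$. The Metropolis rates lie in $[a,1]$.

Assign to each leaf its spin, and to each other vertex the majority of the values assigned to its children. By induction, a value differs from the spin at its vertex with probability at most $3(2q)^2\le q$.

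Flipping a leaf changes the root value $M$ only if, at every ancestor, the two other children have different values. Given the spins along the path, these events are independent and have probability at most $4q$. So the expected number of jumps that change $M$ is at most $(12q)^n\le a^{n/8}$.

Take $k+1$ independent trees and $h=1+\frac12M_1\cdots M_{k+1}$. Any $k$ units miss one tree, whose value has mean zero. The marginals of order $k$ are therefore unchanged, and

$$G_k=\tfrac34\ln\tfrac32+\tfrac14\ln\tfrac12>\tfrac18 .$$

By (14), $\sigma/N\le a^{n/8}$, while $N\le(k+1)3^{n+1}$. Choose the least $n$ with $a^{n/8}\le\varepsilon$. Since $8\ln3<9$, this proves the **lower bound in Theorem 2(b)**.

### *Hiding information in a subcode.*

To hide many bits at once, we use the following fact.

**Lemma 4.** *Consider $R$ linear maps of rank at most $s$ on a binary vector space $\mathcal C$ of dimension $m$. If $R\,2^s<2^{\lfloor m/2\rfloor}$, there is a subspace $\mathcal C_0$ of dimension at most $m/2$ on which each map has the same image as on $\mathcal C$.*

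*Proof.* Take the span of $\lfloor m/2\rfloor$ independent uniform vectors. A map fails only if one of the fewer than $2^s$ nonzero functionals on its image vanishes on the images of all of them. Apply a union bound. ∎

Suppose $\mathcal C$ is a linear space of configurations of $N$ units, with $\dim\mathcal C/\ln N$ sufficiently large. Apply the lemma to the restrictions to $k$ units. The uniform distributions on $\mathcal C$ and $\mathcal C_0$ then have the same marginals of order $k$. This remains true after an independent random configuration is added to each.

### *Networks that cannot be cut.*

We now prove **Theorem 1(b)**. It implies the lower bound in Theorem 2(d), because expanders of degree 4 are not hyperfinite.

*Step 1: an expanding part.* There is an $\eta\in(0,1)$ such that, for every $n$, some $\Gamma\in\mathcal G$ cannot be cut into components of size at most $n$ by removing at most $2\eta N$ vertices.

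Repeat the following operation while possible: find a nonempty set $A$, with $|A|\le n$ and fewer than $\eta|A|$ outside neighbors in the remaining graph, and delete it together with those neighbors. At most $\eta N$ vertices are deleted as neighbors.

The final graph $\Gamma'$ must have $N'>\eta N$ vertices. Otherwise its vertices and the deleted neighbors would form a forbidden cut. In $\Gamma'$, every set $A$ of at most $n$ vertices has at least $\eta|A|$ outside neighbors. In particular, $N'>n$.

Units outside $\Gamma'$ will be independent, uniform and noninteracting. They contribute nothing to the quantities below.

Add loops to $\Gamma'$ so that a walk has $2\Delta$ choices at each vertex. By the Dirichlet form of Cheeger's inequality, the symmetric transition matrix restricted to any $n$ vertices has norm at most $1-\eta^2/(8\Delta^2)$. Fix $r\ge2$, independently of $n$, with

$$\big(1-\eta^2/(8\Delta^2)\big)^r\le1/200,\qquad\omega:=(2\Delta)^r\ge200 .$$

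Put $n'=n/(\Delta+1)^r$. If $|A|\le n'$, its $r$-neighborhood has at most $n$ vertices. Hence

$$\#\{\text{walks of length }r\text{ from }A\text{ to }A\}\le\omega|A|/200. \tag{15}$$

*Step 2: a code on the walks.* This is a Tanner code [24]. By the Gilbert–Varshamov bound, fix a binary linear code of length $\omega$, dimension at least $3\omega/4$ and distance at least $\omega/50$.

Every walk of length $r$ stores one bit at each of its $r+1$ positions. Each unit then holds $(r+1)\omega$ bits, which fixes $K$. Impose two kinds of constraint:

- Consecutive bits of a walk are equal.
- At each unit, the first bits of the $\omega$ walks starting there form a codeword. So do the last bits of the $\omega$ walks ending there.

Every constraint involves one unit or two adjacent units. The solutions form a space $\mathcal C$ of dimension at least $\omega N'/2$.

Suppose $x$ is nonzero on at most $n'$ units and violates $E(x)$ constraints. Let $A$ be the set of units with a nonzero starting or ending word. There are at least $(|A|-E)\omega/50$ nonzero first or last bits. Each belongs to a walk that either violates an equality or runs from $A$ to $A$. By (15),

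$$(|A|-E)\,\omega/50\le2E+\omega|A|/100,$$

so $|A|\le3E$. A walk carrying any nonzero bit violates an equality or starts in $A$. Therefore

$$\#\{i:x_i\ne0\}\le(r+1)(3\omega+1)\,E(x). \tag{16}$$

*Step 3: a metastable state.* Let $\mu\propto e^{-\beta E}$ with $\beta=\lambda(r+1)(3\omega+1)$. Choose $\lambda$ so that $q=e\Delta Ke^{-\lambda}\le1/(2\ln K)$. This fixes $a$, independently of $n$.

Call the components of $\{i:x_i\neq0\}$ *clusters*. Let $Y(x)$ count the units in clusters larger than $n'$, and put $P^0\propto\mu e^{-\lambda Y}$.

The weight of a configuration factorizes over its clusters. A cluster of size $s$ has weight at most $e^{-\lambda s}$, by (16) if it is small and by the definition of $Y$ if it is large. Setting the cluster to zero gives the usual Peierls bound: a given unit lies in a cluster of size $s$ with probability at most $q^s$. Subadditivity of entropy gives

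$$S(P^0)\le N'(\ln2+2q\ln K)\le2N'.$$

A jump changes $Y$ by at most $\Delta n'+1$. It changes $Y$ only if the unit or a neighbor lies in a cluster of size at least $(n'-1)/\Delta$. By (14),

$$\sigma(P^0)\le CN'n'q^{(n'-1)/\Delta}\le\varepsilon N$$

for sufficiently large $n$.

*Step 4: mixing the translates.* Let $P$ and $Q$ be the averages of the translates of $P^0$ by $\mathcal C_0$ and by $\mathcal C$, respectively. For large $n$, Lemma 4 lets us choose $\mathcal C_0$ so that they have the same marginals of order $k$.

Translation by $\mathcal C$ preserves the rates, so convexity gives $\sigma(P)\le\varepsilon N$. On the other hand,

$$G_k(P)\ge S(Q)-S(P)\ge\ln|\mathcal C|-\ln|\mathcal C_0|-S(P^0)\ge\Big(\frac{\omega\ln2}{4}-2\Big)N'\ge\eta N .$$

This proves Theorem 1(b) with $c=\eta$. ∎

## 6. Hidden information on a lattice.

It remains to prove the lower bound in Theorem 3. For $d=2$ this also gives the lower bound in Theorem 2(c).

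We need a box of side $L$ that holds order $L^{d-1}$ bits, which change at rate $e^{-cL^{d-1}}$. Gács constructed Gibbs states carrying this amount of information [25]. Classical Hamiltonians reaching this lifetime exponent up to logarithms are reported in [26], and quantum analogues in [27]. The exact order of $\Phi$ allows no logarithmic loss, so we give a full construction. It borrows Gács's hierarchy of cells with large storage and small control, and the use of concatenated codes whose rates tend to one [28].

### *Arrays of wires.*

Fix an integer $\kappa\ge4d$, specified below. An *array of width $b$* is a cubic box of cells. Cell $z$ holds words $x^1(z),\dots,x^d(z)\in\mathbb F_2^b$ and control bits $c_1(z),\dots,c_\kappa(z)$.

The *links* are the equations $x^\alpha_j(z)=x^\alpha_j(z+e_\alpha)$. Thus each axis-parallel line carries $b$ wires. A *program* is a set of further equations of three kinds:

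- *taps* $c_r(z)=x^\alpha_j(z)$, at most one for each control bit;
- at most $\kappa$ homogeneous linear equations among the control bits of each cell;
- *ties* $c_r(z)=c_r(z+e_\alpha)$.

A *solution* satisfies all links and all program equations.

Given weights $W(z)\in\{0\}\cup[1,\infty)$, call a set of cells *sound* if $W$ vanishes on it. Write $|\cdot|$ for Hamming weight. An assignment is *$W$-admissible* if:

**(A1)** every program equation involving only sound cells holds;

**(A2)** $|x^\alpha(z)-x^\alpha(z')|\le\sum_{y\in[z,z']}W(y)$ for every segment $[z,z']$ in direction $\alpha$.

**Lemma 5.** *Let $b$ be sufficiently large, and put $b'=b^{2d-1}-\lfloor\sqrt b\rfloor$ and $g=b^{1/10}$. Take a programmed array of width $b'$ and replace each cell $Z$ by a block of side $b^2$ made of cells of width $b$. There exist a program on the new array, a linear lift of old solutions to new ones, and for each $W$ a read-out map, with these properties.*

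*(i) The read-out copies each variable of $Z$ from a position in its block. The position depends only on $W$ in that block. Reading out a lifted solution returns the original solution.*

*(ii) The read-out of a $W$-admissible assignment is $W'$-admissible, where*

$$W'(Z)=(1+3/g)\,V(Z)\,\mathbf 1\{V(Z)>g^2\},\qquad V(Z)=\sum_{z\in Z}W(z). \tag{17}$$

The proof is in Appendix B. The lemma removes small damage and barely amplifies large damage.

Suppose the weights are independent and $\mathbb Ee^{\lambda W}\le1+b^{-4d^2}$, with $\lambda\ge1/2$. A block has $b^{2d}$ cells, so $\mathbb Ee^{\lambda V}\le e$. For $\lambda'=\lambda(1-1/g)/(1+3/g)$, we obtain

$$\mathbb Ee^{\lambda'W'}\le1+e^{1-g/2}\le1+(b')^{-4d^2}. \tag{18}$$

The new weights are again independent.

Start from a large constant $b_0$, with $\lambda_0=1$ and $L_0=1$. Put $b_{j+1}=b_j'$, $\lambda_{j+1}=\lambda_j'$ and $L_{j+1}=b_j^2L_j$. The relative losses at successive levels are summable, with a sum that is small for large $b_0$. Hence $\lambda_j\ge1/2$ and $b_j\ge L_j^{d-1}$ for all $j$.

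We use boxes of side $L=\ell L_j$, where $b_j^2\le\ell\le b_j^{4d}$. Since $b_{j+1}^2L_{j+1}\le b_j^{4d}L_j$, every large number is within a factor 2 of such an $L$. The top array has side $\ell$ and width $b=b_j$.

### *An expander code at the top.*

We use the following standard fact [24]. There are constants $\Delta_0$ and $\gamma>0$ such that, for every large even $m$, some binary $(m/2)\times m$ matrix $H$ has at most $\Delta_0$ ones in each row and column and satisfies

$$|Hu|\ge|u|\quad\text{whenever }|u|\le\gamma m. \tag{19}$$

Take $m=2\lfloor b\ell^{d-1}/(20\Delta_0)\rfloor\ge cL^{d-1}$ and $\kappa=2\Delta_0(d+1)(2d+1)$.

Place each variable and each check of $H$ in an independent uniform cell. Route each variable–check edge by changing the coordinates in order. A route has $d$ straight legs and $d+1$ corners, including its ends. Each corner is uniform among the cells, and the line of each leg is uniform among the lines of its direction.

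The edges split into $\Delta_0$ matchings, and routes within a matching are independent. For one matching, two binomial estimates apply.

- A given line receives at most $b/(10\Delta_0)$ legs on average. It receives more than $b/\Delta_0$ with probability at most $(e/10)^{b/\Delta_0}$.
- For a fixed corner index, a given cell receives at most $b/\ell\le\ell^{-1/2}$ corners on average. It receives $2d+2$ or more with probability at most $\ell^{-d-1}$.

Since $\ell\le b^{4d}$, a union bound gives a placement with at most $b$ legs on each line and at most $\kappa/2$ corners in each cell.

Give each leg its own wire, tapped at both ends, and equate the two taps at each intermediate corner. At each variable, equate the first taps of its routes. At each check, require the last taps to sum to zero.

Every word of $\mathcal C=\ker H$ extends linearly to a solution. For any assignment, let $v\in\mathbb F_2^m$ list one fixed first tap of each variable.

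A check of $H$ holds for $v$ if all its routes have sound corners and constant wires. In a $W$-admissible assignment, at most $\kappa\sum W$ routes have an unsound corner. By (A2), at most $2d\sum W$ wires are nonconstant. Therefore

$$|Hv|\le(\kappa+2d)\sum_ZW(Z). \tag{20}$$

### *The thermal state.*

Apply Lemma 5 down to width $b_0$. Regard each resulting cell as one unit with $K=2^{db_0+\kappa}$ states, so that $N=L^d$. Let $\mu(x)\propto q^{E(x)}$, where $E$ counts violated links and program equations. This is a nearest-neighbor pair interaction.

Assign every equation to one of its cells. Set $W_0(z)=b_0$ if an equation assigned to $z$ is violated, and $W_0(z)=0$ otherwise. Every configuration is admissible for its own weights. Successive read-outs therefore define a word $v(x)$ obeying (20).

To control the weights, we use the Edwards–Sokal coupling [29]. Mark each violated equation, and mark each satisfied equation independently with probability $q$. The law of the marked set is the Bernoulli($q$) law reweighted by the number of solutions of the unmarked equations. Marking one more equation at most doubles this number. So each equation is marked with conditional probability at most $2q$, given all other marks. The violated set is consequently dominated by an independent Bernoulli($2q$) set.

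Choose the constant $q$ so small that the dominating weights satisfy $\mathbb Ee^{W_0}\le1+b_0^{-4d^2}$. This fixes $a$. The map (17) is monotone, and the top array has at most $b^{4d^2}$ cells. By (18), its total weight satisfies $\mathbb Ee^{\sum W/2}\le e$.

Call $v$, or a configuration with that read-out, *good* if $|Hv|\le\gamma m/4$. Equation (20) gives

$$\mu(x\text{ is not good})\le e^{1-cm}. \tag{21}$$

Let $\hat u$ denote the full lift of $u\in\mathcal C$. Adding it leaves the violated equations unchanged, so $v(x+\hat u)=v(x)+u$. A single jump affects at most $2d+1$ top cells, and so changes at most $(2d+1)\kappa$ bits of $v$.

By (19), two good words within distance $\gamma m$ are within distance $\gamma m/2$. Being within distance $\gamma m/2$ is thus an equivalence relation on good words. The group $\mathcal C$ acts freely on the classes, since its nonzero words have weight greater than $\gamma m$. It also acts freely on the configurations that are not good.

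Choose a representative of each orbit of these two actions. This defines a label $M(x)\in\mathcal C$ with

$$M(x+\hat u)=M(x)+u .$$

For large $L$, no jump between good configurations changes the label.

Let $\partial$ be the set of configurations from which some jump changes $M$. Its members are within one jump of a configuration that is not good. Hence

$$\mu(\partial)\le(1+NK/a)\,e^{1-cm}.$$

The set $\partial$ is invariant under $\mathcal C$, so under $\mu$ it is independent of $M$.

The label is uniform under $\mu$, and the conditional laws $\mu(\cdot\,|M=u)$ are translates of one another. Take $\mathcal C_0$ from Lemma 4, applied to the restrictions of $\hat u$ to $k$ units, and set

$$P=\tfrac12\mu+\tfrac12\mu(\cdot\,|\,M\in\mathcal C_0).$$

Then $P$ and $\mu$ have the same marginals of order $k$. The event $M\in\mathcal C_0$ has probability at least $1/2$ under $P$ and at most $2^{-m/4}$ under $\mu$. Data processing and (14) give, for large $L$,

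$$G_k(P)\ge\Big(\frac m8-1\Big)\ln2\ge\frac{cN}{L},\qquad\sigma(P)\le NK(m+1)\,\mu(\partial)\le e^{-cL^{d-1}} .$$

Choose $L^{d-1}$ to be of the order of a sufficiently large multiple of $\ln(1/\varepsilon)$. This completes the proofs of **Theorems 2 and 3**. Independent copies give the same values per unit in arbitrarily large boxes. ∎

## 7. Concluding remarks.

The question raised in [1] has a precise answer for networks with bounded degree and bounded local rates. Small entropy production always forces a state to look locally like a Boltzmann distribution. The wiring decides whether local statistics then account for the global entropy. On hyperfinite networks they do. On all other families, a nearly dissipation-free state can hold an extensive amount of information that correlations of any fixed order miss.

The worst-case accuracy depends strongly on geometry. An error $\delta$ per unit is guaranteed by dissipation of order $\delta$ on an unbranched dendrite. A branched dendrite can require a higher power of $\delta$, and a sheet can require dissipation as small as $e^{-c/\delta}$.

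Three limitations should be stated. All units are assumed to be observed. The constants are not optimized, and whether $\sigma/N$ is small in a particular neural system is an empirical matter. Finally, our lower bounds use slowly relaxing, non-stationary states. The upper bounds apply to steady states as well, but we have not determined whether they are sharp within that smaller class.

## Appendix A.

We show that bond percolation with $p<1$ on graphs of cutwidth at most $\chi$ has mean cluster size at most a constant $\Lambda_\chi$. Clearly $\Lambda_0=1$ works.

Order the vertices optimally and start from the interval $I=\{i\}$. Examine the at most $2\chi$ edges with exactly one end in $I$. If none is open, stop. Otherwise enlarge $I$ to the smallest interval containing it and these open edges, and repeat.

Previously examined edges that still leave $I$ are closed. Each round is therefore the last with conditional probability at least $(1-p)^{2\chi}$. The expected number of open examined edges is at most $2\chi(1-p)^{-2\chi}$.

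The cluster of $i$ lies in the final interval, and every gap of that interval is crossed by an examined edge. The unexamined edges inside it thus form a graph of cutwidth at most $\chi-1$, and their states are still independent. The cluster of $i$ is covered by the clusters, in this graph, of $i$ and of the ends of the open examined edges. By induction we may take

$$\Lambda_\chi=\big(1+4\chi(1-p)^{-2\chi}\big)\Lambda_{\chi-1}.$$

## Appendix B.

Here we prove Lemma 5.

*Words.* A *slice* is a layer of a block perpendicular to a direction $\alpha$. The wires crossing it carry a word of length $b^{2d-1}$. By the Gilbert–Varshamov bound, there is a linear code of this length with dimension $b'$ and distance greater than $g^3$. Fix $b'$ information positions. They will represent $x^\alpha(Z)$.

*Control bits.* An *$r$-line* is an axis-parallel line of a block whose $d-1$ fixed coordinates are all congruent to $r$ modulo $\kappa$. Reserve one control bit for each direction. Tie these bits along each $r$-line, and equate them where two $r$-lines with the same $r$ cross. They will represent $c_r(Z)$.

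If the old program ties $c_r(Z)$ to $c_r(Z+e_\alpha)$, continue the $r$-lines of direction $\alpha$ across the common face.

*Equations.* A *slab* consists of $b$ consecutive slices. It can impose any one linear equation on the word crossing it and on $c(Z)$, as follows. Run a path through all its cells. Carry a running sum along the path, using two control bits alternately, and require it to start and end at zero.

A cell in the $j$th slice can tap its $j$th wire of direction $\alpha$ with a third control bit and add it to the sum. Thus every wire is accessible. The value $c_r(Z)$ can be added from an $r$-line lying inside the slab. All directions together use $4d\le\kappa$ control bits and fewer than $2d$ internal equations per cell.

A *station* consists of $\lfloor\sqrt b\rfloor+2\kappa$ consecutive slabs. It imposes the parity checks of the code, the old taps on $x^\alpha(Z)$, and the old equations among the bits of $c(Z)$. In each direction, place more than $g^3$ disjoint stations in each block. There is room for at least $\sqrt b/2$ of them.

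*Lift and read-out.* To lift a solution, put the encoded words on the wires, $c_r(Z)$ on the $r$-lines, and the resulting taps and running sums on the paths. Set unused bits to zero.

To read out, take $x^\alpha(Z)$ from the first slice of the first sound station of direction $\alpha$. Take $c_r(Z)$ from the first cell of the first sound $r$-line. If no such station or line exists, use a fixed one. Property (i) follows.

*Proof of (A1).* Suppose $V(Z)\le g^2$, so that at most $g^2$ cells of the block are unsound. For each $\alpha$ there is a sound slice whose coordinate is congruent to $r$. The $r$-lines within it form a connected grid, and every sound $r$-line of direction $\alpha$ crosses that grid. The grid contains sound $r$-lines of all other directions. Hence all sound $r$-lines carry the same value.

In a sound station, (A2) makes the word the same on every slice. The equations of that station therefore hold for the read-out values. Two adjacent blocks with $V\le g^2$ have an $r$-line that is sound in both, so any tie between them also holds.

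*Proof of (A2).* Let $Z_1,\dots,Z_p$ be consecutive blocks in direction $\alpha$. Let $y_t$ be the full word on the read-out slice of $Z_t$. Summing (A2) over lines gives

$$|y_s-y_t|\le V(Z_s)+\dots+V(Z_t)\qquad(s<t). \tag{22}$$

If $V(Z_t)+V(Z_{t+1})\le g^3$, both blocks have sound stations. Then $y_t$ and $y_{t+1}$ are codewords within distance $g^3$, so they are equal. Call every other consecutive pair *heavy*.

Apply (22) to each maximal run of heavy pairs. Different runs share no block, so $|y_1-y_p|$ is at most the sum of $V$ over the blocks belonging to heavy pairs.

In a heavy pair, a block with $V\le g^2$ has a partner with $V>g^3-g^2$. Each block has at most two partners. Consequently,

$$|y_1-y_p|\le\Big(1+\frac{2}{g-1}\Big)\sum_tV(Z_t)\mathbf 1\{V(Z_t)>g^2\}\le\sum_tW'(Z_t).$$

Restricting to the information positions proves (A2). ∎
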